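# How Many Outliers Can an Automatic Smoother Resist? An Exact Threshold for Periodic Normal and Binary Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines how resistant to outliers a data-driven choice of smoothing can be made. A periodic function of known Sobolev order $m$ is observed at $n$ equally spaced points, through binary responses or normal responses of known variance. On clean data, a smoother must come within a factor $C\ge1$ of Pinsker's benchmark risk on all Sobolev balls with between $n^a$ and $n^b$ effective degrees of freedom, where $0<a<b<1/2$. An adversary then replaces $t\sqrt n$ responses. If $t>t_mC^{(2m+1)/(4m)}$, every such smoother collapses to the rate of the largest ball, even when the function is zero, and we find the best possible constant in that risk. For each $t$ below this value we construct such a smoother that keeps its rate on every ball. The number $t_m$ combines Pinsker's constant with the sharp constant in Nash's inequality. For $m=C=1$ the critical number of outliers is $\sqrt{n/(3\pi)}$ for normal responses and $\sqrt{n/6}$ for binary responses. For normal responses, $m=2$ and Huber cutoff 1.345, the robust AIC of Wong, Yao and Lee collapses under $0.25\sqrt n$ outliers, whereas $0.32\sqrt n$ can be resisted with $C=1$.

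**Key Words:** Adaptive estimation; Adversarial contamination; Nash inequality; Pinsker constant; Robust information criterion; Smoothing parameter selection.

## 1 Introduction

A robust smoother must limit the effect of outliers both on the fitted values and on the amount of smoothing. For generalized additive models, Wong, Yao and Lee (2014) meet the first requirement with bounded scores. For the second they propose robust versions of AIC, BIC and cross-validation. Their asymptotic theory treats the smoothing parameter as deterministic, so it leaves open how many outliers these selectors withstand, and how many any selector could.

Resistant selectors have also been proposed by Cantoni and Ronchetti (2001) and Aeberhard *et al.* (2021). Leung (2005) analyzes robust cross-validation under independent errors, and Kalogridis (2022) gives rates for M-type splines with deterministic tuning. A second line of work concerns minimax rates under contamination; see Chen *et al.* (2018) and, for nonparametric regression, Zhao and Wan (2024). The closest result is due to Liu and Gao (2019). In density estimation with arbitrary contamination, they show that one can adapt to the smoothness or to the contamination level, but not to both. These minimax results leave constant factors undetermined. On clean data, however, automatic smoothing is known to cost nothing even in the constant (Efromovich and Pinsker, 1984).

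We ask how much of this efficiency must be given up in return for resistance. For periodic functions on an equally spaced design, with normal or binary responses and at most $n^b$ degrees of freedom for some $b<1/2$, the answer is exact. The infimum of the factors by which the worst-case clean risk must be inflated, in order to resist $t\sqrt n$ outliers, is
$$\max\{1,(t/t_m)^{4m/(2m+1)}\}.$$
A smoother that pays less loses a power of $n$ under contamination, even if $t$ is known. This price is due entirely to automatic selection: it disappears when the radius of the Sobolev ball is given. To our knowledge no exact threshold of this kind was previously available.

Section 2 sets up the problem and Section 3 constructs the smoother. Section 4 states the lower bound and shows that it is attained. Section 5 examines the robust AIC, and Section 6 extends the lower bound to other families and to several covariates. Section 7 concludes. Proofs are in the appendices.

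## 2 Background

### 2.1 Notation and Definitions

Fix an integer $m\ge1$ and let $x_i=i/n$. Regression functions belong to the periodic Sobolev space of order $m$ on $[0,1]$, with roughness $J(f)=\int_0^1(f^{(m)})^2$. We write $\mathbf f$ for the vector of the $f(x_i)$ and $\|\cdot\|$ for the Euclidean norm. The usual norms of functions are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

The responses $y_i=f(x_i)+\varepsilon_i$ are independent with mean $f(x_i)$. In the *normal model*, $\varepsilon_i\sim N(0,1)$. In the *binary model*, $y_i=\pm1$, and all regression functions satisfy $\|f\|_\infty\le1$. Let $\kappa$ be the value of $E|y_i|$ at $f=0$, so that $\kappa=\sqrt{2/\pi}$ and $\kappa=1$ respectively.

It is convenient to index the Sobolev balls as
$$\mathcal F_k=\left\{f:J(f)\le \frac{p_mk^{2m+1}}n\right\},\qquad p_m=\frac{\{\pi(m+1)/m\}^{2m}}{2m+1}.$$
For a ball of fixed radius in the normal model, the minimax value of $E\|\hat{\mathbf f}-\mathbf f\|^2$ is then $\{1+o(1)\}k$ (Pinsker, 1980; Nussbaum, 1985). We call $k$ the effective degrees of freedom. We use the same benchmark in the binary model, where the variance is at most one and equals one at $f=0$.

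A smoother is any measurable map $\hat{\mathbf f}$ from samples to $\mathbb R^n$. Its risk under $q$ outliers is
$$R_q(\hat{\mathbf f},f)=E\sup_{\mathbf y'}\|\hat{\mathbf f}(\mathbf y')-\mathbf f\|^2 ,$$
where $\mathbf y'$ ranges over the samples that differ from $\mathbf y$ in at most $q$ entries. The expectation is an outer one if necessary.

Fix $0<a<b<1/2$. The smoother is to handle every integer $k$ between $k_-=\lceil n^a\rceil$ and $k_+=\lfloor n^b\rfloor$. Put
$$\mathcal R_q(\hat{\mathbf f})=\limsup_{n\to\infty}\ \max_{k_-\le k\le k_+}\ \sup_{f\in\mathcal F_k}R_q(\hat{\mathbf f},f)/k .$$
We call the smoother *$C$-efficient* if $\mathcal R_0\le C$. We call it *$t$-resistant* if $\mathcal R_q<\infty$ for $q=\lfloor t\sqrt n\rfloor$. Unless stated otherwise, $q$ has this value and $t>0$ is fixed.

### 2.2 Nash's Inequality

Let $N_m$ be the smallest constant such that
$$\|u\|_2^{4m+2}\le N_m\|u\|_1^{4m}\|u^{(m)}\|_2^2$$
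for all compactly supported Sobolev functions $u$ on the line. Define
$$t_m=\frac\kappa2(N_mp_m)^{-1/(4m)},\qquad \Gamma(t)=(t/t_m)^{4m/(2m+1)} .$$
Rescaling the height and width of $u$ shows that
$$\Gamma(t)=\sup\{\|u\|_2^2:\ \|u\|_1\le2t/\kappa,\ \|u^{(m)}\|_2^2\le p_m\}.\tag{1}$$
By mollification, smooth functions suffice in this supremum.

For $m=1$ this is the inequality of Nash (1958), with sharp constant $N_1=27/(16\pi^2)$ (Sz.-Nagy, 1941; Carlen and Loss, 1993). Hence $t_1=\kappa/\sqrt6$.

For general $m$, the Fourier transform of $u$ is bounded by $\|u\|_1$. Subject to this bound and a given $\|u\|_2$, the roughness is least when the spectrum is flat on a centered interval. This gives $N_m\le(2m+1)/\pi^{2m}$, that is, $t_m\ge(\kappa/2)\sqrt{m/(m+1)}$. For $m=2$, the function $u=(1-x^2)_+^3$ has $\|u\|_1=32/35$, $\|u\|_2^2=2048/3003$ and $\|u''\|_2^2=1024/35$, which gives $N_2p_2>1$. Thus
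$$0.32<t_2<0.40\quad\text{in the normal model.}\tag{2}$$

## 3 Methodology

### 3.1 A Robust Pilot Estimate

For a candidate function $g$, define the score vector $\mathbf s(\mathbf y,g)$ by $s_i=\operatorname{sgn}\{y_i-g(x_i)\}$ in the normal model, with $\operatorname{sgn}0=-1$, and by $s_i=y_i-g(x_i)$ in the binary model. Replacing one response changes one score by at most 2.

Split $\{1,\dots,n\}$ into $K$ cells of consecutive indices whose sizes differ by at most one, and let $\mathbf P_K$ be the projection that averages within cells. Call a vector $\mathbf s$ *noise-like* if
$$\Big|\sum_{i\in I}s_i\Big|<|I|^{1/2}\log n\qquad\text{and}\qquad\Big|\sum_{i\ne l}(\mathbf P_K)_{il}s_is_l\Big|<K^{1/2}\log^2n\tag{3}$$
for every nonempty block $I$ of consecutive indices and every $K\le n$. Call $g$ *compatible* with the observed sample $\mathbf y'$ if $\mathbf s(\mathbf y'',g)$ is noise-like for some sample $\mathbf y''$ that differs from $\mathbf y'$ in at most $q$ entries.

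Let $\hat k$ be the least integer in $[k_-,k_+]$ for which $\mathcal F_{\hat k}$ contains a compatible function, and let the pilot $\tilde f$ be such a function. Record the correction
$$\hat{\mathbf o}=\mathbf s(\mathbf y',\tilde f)-\mathbf s(\mathbf y'',\tilde f).$$
If no compatible function exists, take $\hat k=k_+$, $\hat{\mathbf o}=\mathbf 0$, and $\tilde f$ equal to the sample median. To make these choices measurable, search a countable uniformly dense subset of each ball in a fixed order. This does not affect the proofs, because the inequalities in (3) are strict and normal errors are almost surely nonzero.

Choosing the simplest function whose residuals pass multiscale tests follows Davies and Kovac (2001). Sign versions of such tests appear in Dümbgen and Johns (2004).

### 3.2 The Smoother

Index the discrete Fourier basis by frequencies $-n/2<\nu\le n/2$. Let $\mathbf W_r$ be Pinsker's filter, which multiplies frequency $\nu$ by $(1-|\nu/r|^m)_+$. In the normal model put $\hat\sigma^2=1+1/\log n$. In the binary model put $\hat\sigma^2=(2n)^{-1}\sum_i(y'_{i+1}-y'_i)^2+1/\log n$, with cyclic indices. Given a constant $A$, proceed as follows.

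1. Compute $\hat k$ and $\tilde f$.
2. Compute the nonrobust fit $\check{\mathbf f}=\mathbf W_r\mathbf y'$, where $r$ minimizes $\|\mathbf y'-\mathbf W_r\mathbf y'\|^2+2\hat\sigma^2\operatorname{tr}\mathbf W_r$ over the integers in $[n^a/2,\sqrt n]$.
3. Return the point nearest to $\check{\mathbf f}$ in the ball with center $\tilde{\mathbf f}$ and radius $(A\hat k)^{1/2}$.

Step 3 is a limited translation rule in the spirit of Efron and Morris (1971). If $\mathbf f$ lies in the ball, this step can only improve $\check{\mathbf f}$. If it does not, the pilot must have mistaken a narrow feature of $f$ for outliers, and Nash's inequality bounds the cost of that mistake.

## 4 The Exact Threshold

The lower bound applies to every smoother, whatever its loss function or selection criterion.

**Theorem 1** *Let $k=k_n\to\infty$, and suppose that $\limsup_n\sup_{f\in\mathcal F_k}R_0(\hat{\mathbf f},f)/k\le C$.*

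*(i) In either model, if $k=o(\sqrt n)$ and $\Gamma(t)>C$, then*
$$\liminf_{n\to\infty}R_q(\hat{\mathbf f},0)/k\ \ge\ \{\Gamma(t)^{1/2}-C^{1/2}\}^2 .$$

*(ii) In the normal model, if $k=o(n)$, this lower limit is positive for $q=\lceil Dn/k\rceil$, where $D$ depends only on $m$ and $C$.*

Taking $k=k_+$ shows that a $C$-efficient smoother with $C<\Gamma(t)$ has risk at least of order $n^b$ at the zero function, where resistance would require order $n^a$. Part (ii) explains the restriction $b<1/2$: in the normal model, a search range with $1/2<b<1$ lowers the tolerance to $O(n^{1-b})$ outliers.

The next theorem shows that both the threshold and the constant in part (i) are sharp.

**Theorem 2** *Consider either model, with $0<a<b<1/2$ and $C\ge1$.*

*(i) If $\Gamma(t)<C$, then for a sufficiently large constant $A$ the smoother of Section 3.2 is $C$-efficient and $t$-resistant.*

*(ii) If $\Gamma(t)\ge C$, then for each $\tau>0$ there is a $C$-efficient smoother with*
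$$R_q(\hat{\mathbf f},f)^{1/2}\le\{\Gamma(t)^{1/2}-C^{1/2}+\tau\}k_+^{1/2}+O(k^{1/2}),$$
*uniformly in $k_-\le k\le k_+$ and $f\in\mathcal F_k$.*

The critical number of outliers is therefore $t_mC^{(2m+1)/(4m)}\sqrt n$. For $m=C=1$ it equals $\sqrt{n/(3\pi)}$ in the normal model and $\sqrt{n/6}$ in the binary model.

Two remarks are in order. First, there is no threshold when $k$ is known. If $k$ replaces $\hat k$ in Step 3 and $A$ is large, Lemma A3(a) places $\mathbf f$ inside the ball. For every fixed $t$, the risk on $\mathcal F_k$ is then at most $\{1+o(1)\}k$ on clean data and $O(k)$ under contamination.

Second, the threshold is unchanged if efficiency is demanded only on each ball of fixed radius. Theorem 2 covers all these balls when $a<1/(2m+1)<b$. Conversely, when $\Gamma(t)>C$, applying Theorem 1 to arbitrarily large fixed radii gives $R_q(\hat{\mathbf f},0)/n^{1/(2m+1)}\to\infty$.

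## 5 Smoothing Parameter Selection by Robust AIC

Consider the normal model. Let $\rho_c$ be Huber's loss with cutoff $c$, and put $\phi_c=\rho_c'$, $\zeta=1/\Pr(|\varepsilon_1|\le c)$ and $v=\zeta^2E\phi_c^2(\varepsilon_1)$. Take as basis the trigonometric polynomials of degree less than $n/2$. The estimator $\hat f_\lambda$ of Wong *et al.* (2014) then minimizes $\zeta\sum_i\rho_c\{y_i'-g(x_i)\}+\lambda J(g)$, and their criterion (14) becomes
$$\mathrm{RAIC}(\lambda)=2\zeta\sum_i\rho_c\{y'_i-\hat f_\lambda(x_i)\}+2v\operatorname{tr}\mathbf H(\lambda).$$
Here $\mathbf H(\lambda)$ is the corresponding least squares smoothing matrix, which multiplies each frequency $|\nu|<n/2$ by $\{1+2\lambda(2\pi\nu)^{2m}/n\}^{-1}$.

**Theorem 3** *In the normal model let $f=0$, and let $\hat\lambda$ minimize RAIC subject to $n^a\le\operatorname{tr}\mathbf H(\lambda)\le n^b$, where $0<a<b<1/2$. Suppose that*
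$$t>\frac1{2c}\left\{\frac{2m-1}{2m+1}E\phi_c^2(\varepsilon_1)\right\}^{1/2}.\tag{4}$$
*Then, with probability tending to one, the signs of $q$ responses can be reversed so that $\operatorname{tr}\mathbf H(\hat\lambda)=\{1-o(1)\}n^b$ and $\|\hat{\mathbf f}_{\hat\lambda}\|^2$ is of order $n^b$.*

For $m=2$ and the customary $c=1.345$, the right side of (4) is about $0.243$. So RAIC collapses under $0.25\sqrt n$ outliers. By (2) and Theorems 1 and 2, a 1-efficient smoother can resist $0.32\sqrt n$ outliers, and none can resist $0.40\sqrt n$.

The reason for the collapse is that a patch of outliers adds the same energy to all low frequencies. This pushes the RAIC penalty below the minimal penalty in the sense of Birgé and Massart (2007) and Arlot and Bach (2009).

## 6 Other Families and Multiple Covariates

Let $P_u$ be the law of $y_i$ when $f(x_i)=u$. The only property of the model used in proving Theorem 1(i) is the total variation expansion
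$$\mathrm{TV}(P_u,P_0)=\{\kappa/2+o(1)\}|u|\qquad(u\to0).\tag{5}$$
In a regular exponential family with a smooth link, write the linear predictor as $\eta_0+w^{-1/2}f$, where $w>0$ is the Fisher information at $\eta_0$. Up to sign, the score at $f=0$ is the Pearson residual. Hence (5) holds with $\kappa$ equal to the mean absolute Pearson residual, and so does Theorem 1(i). For Poisson counts of mean one, $\kappa=2/e$. The clean risk bound is needed only at functions with $\|f\|_\infty=O(k/\sqrt n)$.

The lower bound also applies to an additive model with at least one equally spaced covariate, because the other components may be set to zero. We do not claim that it is attained in these wider settings.

## 7 Concluding Remarks

In the two models studied here, efficiency and resistance of an automatic smoother are tied by an exact relation, and the robust AIC with a cubic spline penalty and the usual cutoff falls short of it by a constant factor. Our construction establishes attainability, and no claim is made that the pilot can be computed quickly. We have not settled whether resistance is possible exactly at $\Gamma(t)=C$. Nor have we computed the thresholds for irregular designs, for nonperiodic functions, or for robust BIC and cross-validation.

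## A Auxiliary Lemmas and Proofs

Constants in $\lesssim$ may depend on $m,a,b,t$. All estimates hold for large $n$, uniformly in $k_-\le k\le k_+$ and $f\in\mathcal F_k$. An event is *overwhelming* if its complement has probability smaller than every power of $n$, uniformly.

We use the following consequences of Hoeffding's inequality and the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Let $\boldsymbol\xi$ have independent, centered, uniformly sub-Gaussian entries. For deterministic $\mathbf u$ and $\mathbf Z$, the events
$$|\langle\mathbf u,\boldsymbol\xi\rangle|\le\tfrac12\|\mathbf u\|\log n,\qquad|\boldsymbol\xi^{\mathrm T}\mathbf Z\boldsymbol\xi-E\boldsymbol\xi^{\mathrm T}\mathbf Z\boldsymbol\xi|\le\tfrac12\|\mathbf Z\|_F\log^2n\tag{6}$$
are overwhelming, and so is any intersection of polynomially many of them.

Three elementary facts are also needed. Parseval's identity gives
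$$\|h^{(l)}\|_2\le k^l\|h\|_2+k^{l-m}J(h)^{1/2}\qquad(0\le l\le m).\tag{7}$$
If $[0,1]$ is cut into intervals $I$ of length at most $\ell$, on which $h$ has oscillations $\omega_I$, the Cauchy–Schwarz inequality gives
$$\sum_I\operatorname{length}(I)\,\omega_I^2\le\ell^2\|h'\|_2^2.\tag{8}$$
Finally, the orthonormal discrete Fourier coefficient $\theta_\nu$ of $\mathbf f$ is $\sqrt n$ times the sum of the Fourier coefficients of $f$ at the frequencies $\nu+ln$, $l\in\mathbb Z$. By Cauchy–Schwarz,
$$\sum_{\nu\ne0}\alpha_\nu|\theta_\nu|^2\le nJ(f),\qquad\alpha_\nu^{-1}=\sum_{l\in\mathbb Z}|2\pi(\nu+ln)|^{-2m}.\tag{9}$$
Here $\alpha_\nu\gtrsim\nu^{2m}$ always, and $\alpha_\nu\sim(2\pi\nu)^{2m}$ uniformly for $0<|\nu|\le n^{3/4}$.

Let $\boldsymbol\Pi_l$ project onto the frequencies $|\nu|\le l$. Put
$$\boldsymbol\xi=\mathbf s(\mathbf y,f),\quad K=\lceil k\log n\rceil,\quad\mathbf P=\mathbf P_K,\quad\eta=n^{b-1/2}\log n,\quad G(u)=2\Phi(u)-1,$$
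where $\Phi$ is the standard normal distribution function.

**Lemma A1.** *(A good event). The following hold on an overwhelming event.*

*(a) The vector $\boldsymbol\xi$ is noise-like.*

*(b) For all integers $l\ge k_-$, $\|\boldsymbol\Pi_l\mathbf P\boldsymbol\xi\|\lesssim\sqrt l$ and $|\langle\mathbf P\boldsymbol\xi,(\mathbf I-\boldsymbol\Pi_l)\mathbf f\rangle|\le\|(\mathbf I-\boldsymbol\Pi_l)\mathbf f\|\log n$.*

*(c) In the normal model, for every block $I$ and every real $u$,*
$$\Big|\sum_{i\in I}\{\operatorname{sgn}(\varepsilon_i+u)-G(u)\}\Big|\le|I|^{1/2}\log n.$$

*(d) In the normal model, for every cell $I$ of $\mathbf P$ and every $|u|\le\eta$,*
$$\Big|\sum_{i\in I}\{\operatorname{sgn}(\varepsilon_i+u)-\xi_i-G(u)\}\Big|\le(\eta|I|)^{1/2}\log n.$$

*Proof of Lemma A1.* Parts (a) and (b) follow from (6), since $\boldsymbol\Pi_l$ has rank at most $2l+1$ and equals $\mathbf I$ for $l\ge n/2$. Part (c) follows from a union bound and the Dvoretzky–Kiefer–Wolfowitz inequality, $\Pr(\|F_N-F\|_\infty>x)\le2e^{-2Nx^2}$ for the empirical distribution function of $N$ independent observations (Massart, 1990).

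In (d) the summands are bounded and centered, with variance at most $2\eta$, and $\eta|I|\gtrsim\sqrt n$. Bernstein's inequality gives half the stated bound simultaneously on a grid of $[-\eta,\eta]$ with mesh at most $1/n$. Monotonicity in $u$ extends it between grid points at a cost of at most one. ∎

The next lemma is a form of the familiar optimality of Mallows' criterion (compare Kneip, 1994).

**Lemma A2.** *(The nonrobust fit). On clean data, $\|\check{\mathbf f}-\mathbf f\|^2\le\{1+o(1)\}k$ on an overwhelming event.*

*Proof of Lemma A2.* Let $\sigma^2\le1$ be the average variance of the responses. Then $\hat\sigma^2-\sigma^2\sim1/\log n$ on an overwhelming event. In the binary model this follows from the bounded differences inequality, because the difference-based estimator has bias at most $\|f'\|_2^2/n^2\lesssim k^2/n^2$ by (7).

Put $\mathbf b_r=(\mathbf W_r-\mathbf I)\mathbf f$ and
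$$S_r=\|\mathbf b_r\|^2+\sigma^2\operatorname{tr}\mathbf W_r^2+2(\hat\sigma^2-\sigma^2)\operatorname{tr}\mathbf W_r\ \gtrsim\ \|\mathbf b_r\|^2+r/\log n.$$
The loss of $\mathbf W_r\mathbf y$ is $\|\mathbf b_r\|^2+2\langle\mathbf W_r\mathbf b_r,\boldsymbol\varepsilon\rangle+\boldsymbol\varepsilon^{\mathrm T}\mathbf W_r^2\boldsymbol\varepsilon$. The criterion of Step 2, less $\|\boldsymbol\varepsilon\|^2$, equals this loss plus
$$-2\langle\mathbf b_r,\boldsymbol\varepsilon\rangle-2\boldsymbol\varepsilon^{\mathrm T}\mathbf W_r\boldsymbol\varepsilon+2\hat\sigma^2\operatorname{tr}\mathbf W_r.$$
The matrices are circulant, so each quadratic form has mean $\sigma^2$ times the trace. By (6), all four fluctuations are $O\{(\|\mathbf b_r\|+\sqrt r)\log^2n\}=o(S_r)$, simultaneously in $r$. Thus the shifted criterion is $\{1+o(1)\}S_r$ and the loss is at most $\{1+o(1)\}S_r$. The selected loss is therefore at most $\{1+o(1)\}\min_rS_r$.

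Take $r=\lceil k(m+1)/(2m)\rceil$. A Riemann sum gives $\operatorname{tr}\mathbf W_r^2\sim2mk/(2m+1)$, and (9) gives
$$\|\mathbf b_r\|^2\le\{1+o(1)\}\frac{nJ(f)}{(2\pi r)^{2m}}\le\{1+o(1)\}\frac k{2m+1}.$$
Hence $S_r\le\{1+o(1)\}k$. ∎

**Lemma A3.** *(The pilot). Put $h=f-\tilde f$. On the event of Lemma A1 the following hold.*

*(a) There is a constant $B\ge1$ such that $\hat k\le k$ and $\|\mathbf h\|^2\le Bk$ for every input $\mathbf y'$ that differs from $\mathbf y$ in at most $q$ entries.*

*(b) For each $\tau>0$ there is $\delta(\tau)>0$ such that, for large $n$, if $\mathbf y'=\mathbf y$ and $\hat k\le\delta(\tau)k$, then*
$$\|\mathbf h-\mathbf P\hat{\mathbf o}/\kappa\|\le\tau\sqrt k\qquad\text{and}\qquad\|\mathbf h\|\le\{\Gamma(t)^{1/2}+\tau\}\sqrt k.$$

*Proof of Lemma A3.* By Lemma A1(a), $f$ is compatible with $\mathbf y'$. Writing $j=\hat k$, we therefore have $j\le k$ and $J(h)\lesssim k^{2m+1}/n$.

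Let $\mathbf s=\mathbf s(\mathbf y,\tilde f)$ be the score of the clean sample. Then $\mathbf s-\mathbf o$ is noise-like for some $\mathbf o$ with at most $2q$ nonzero entries, each of size at most 2. When $\mathbf y'=\mathbf y$ we take $\mathbf o=\hat{\mathbf o}$, which has at most $q$ nonzero entries.

Put $X=\sqrt n\|h\|_2+\sqrt k$. Identify vectors with step functions on the intervals $((i-1)/n,i/n]$. By (7) and (8),
$$\sqrt n\|h'\|_2\lesssim kX,\qquad\sqrt n\|h-\mathbf h\|_2\lesssim kX/n,\qquad\|\mathbf h\|\lesssim X.\tag{10}$$

*Step 1: $h$ is uniformly small.* Cut $[0,1]$ into $k$ equal intervals, and cut each of these into $2m-1$ equal pieces. Each piece contains $N\asymp n/k$ design points. Suppose $h\ge u>0$ throughout a piece. In the normal model, Lemma A1(c) and (3) give
$$NG(u)-\sqrt N\log n\le\sum s_i\le\sqrt N\log n+4q,$$
where the sum runs over the piece. In the binary model $\mathbf s=\boldsymbol\xi+\mathbf h$, and the same holds with $u$ in place of $G(u)$. In both cases $u\lesssim k/\sqrt n$. The case $h\le-u$ is symmetric. By continuity, each piece contains a point at which $|h|\lesssim k/\sqrt n$.

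On each of the $k$ intervals, $h$ lies within $k^{1/2-m}J(h)^{1/2}\lesssim k/\sqrt n$ of its Taylor polynomial of degree $m-1$. The points found in the $m$ odd-numbered pieces are separated by order $1/k$, so Lagrange interpolation at them bounds this polynomial. Hence $\|h\|_\infty\lesssim k/\sqrt n$, and in particular $\|h\|_\infty\le\eta$.

*Step 2: linearization.* We claim that
$$\mathbf P\mathbf s=\mathbf P\boldsymbol\xi+\kappa\mathbf h+\mathbf e,\qquad\|\mathbf e\|\lesssim X/\log n.\tag{11}$$
Let $\omega_I$ be the oscillation of $h$ on the cell $I$. By (8) and (10), $\sum_I|I|\omega_I^2\lesssim X^2/\log^2n$. This settles the binary model, where $\mathbf e=\mathbf P\mathbf h-\mathbf h$.

In the normal model, apply Lemma A1(d) at the smallest and largest values of $h$ on $I$ and use the monotonicity of the sign. Since $G$ is Lipschitz and $G(u)=\kappa u+O(|u|^3)$,
$$|e_i|\lesssim\omega_I+\eta^2|h(x_i)|+(\eta/|I|)^{1/2}\log n\qquad(i\in I).$$
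The last two terms contribute $O(\eta^2X+\sqrt{K\eta}\log n)$ to $\|\mathbf e\|$. As $\eta$ is polynomially small, (11) follows.

*Step 3: $h$ is close to a function of small integral.* Put
$$\mathbf w=\mathbf P(\mathbf s-\mathbf o)-\mathbf P\boldsymbol\xi=\kappa\mathbf h+\mathbf e-\mathbf P\mathbf o.$$
Both $\mathbf s-\mathbf o$ and $\boldsymbol\xi$ satisfy the second test in (3). The difference of the diagonal terms, $\sum_i\mathbf P_{ii}\{(s_i-o_i)^2-\xi_i^2\}$, is zero in the normal model and $O(K\eta+Kq/n)$ in the binary model. Therefore
$$\|\mathbf w\|^2+2\langle\mathbf P\boldsymbol\xi,\mathbf w\rangle=\|\mathbf P(\mathbf s-\mathbf o)\|^2-\|\mathbf P\boldsymbol\xi\|^2\lesssim k/\log n.\tag{12}$$
We bound the three parts of the inner product. By (3), $\|\mathbf P\boldsymbol\xi\|\lesssim\sqrt K$ and every entry of $\mathbf P\boldsymbol\xi$ is $O(\sqrt{K/n}\log n)$. Hence
$$|\langle\mathbf P\boldsymbol\xi,\mathbf e\rangle|\lesssim X^2/\sqrt{\log n},\qquad|\langle\mathbf P\boldsymbol\xi,\mathbf P\mathbf o\rangle|\lesssim\sqrt K\log n.$$
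For the remaining part, write
$$\mathbf h=\boldsymbol\Pi_j\mathbf h+(\mathbf I-\boldsymbol\Pi_j)\mathbf f-(\mathbf I-\boldsymbol\Pi_j)\tilde{\mathbf f}.$$
Since $\tilde f\in\mathcal F_j$, (9) gives $\|(\mathbf I-\boldsymbol\Pi_l)\tilde{\mathbf f}\|\lesssim(j/l)^m\sqrt j$. In particular $\|(\mathbf I-\boldsymbol\Pi_j)\mathbf f\|\lesssim X$. Apply Lemma A1(b), splitting the last term into dyadic frequency bands:
$$|\langle\mathbf P\boldsymbol\xi,\mathbf h\rangle|\lesssim\sqrt j\,X+X\log n+\sum_{l\ge0}(2^lj)^{1/2}2^{-lm}\sqrt j\lesssim\sqrt j\,X.$$
Let $u$ be the step function $\mathbf P\mathbf o/\kappa$. Combining these bounds with (10)–(12), we obtain
$$\|\mathbf h-\mathbf P\mathbf o/\kappa\|^2+n\|h-u\|_2^2\lesssim\sqrt j\,X+X^2/\sqrt{\log n}.\tag{13}$$
Averaging does not increase the $L^1$ norm. So $\|u\|_1\le4t/(\kappa\sqrt n)$ in general, and $\|u\|_1\le2t/(\kappa\sqrt n)$ when $\mathbf y'=\mathbf y$.

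*Step 4: proof of (a).* Take a fixed smooth probability density on $[-1,1]$, rescale it by the factor $1/(Mk)$ with $M\ge1$, and call the result $\chi$. Let $u_1=u*\chi$, a periodic convolution. Since $h-u_1=(h-h*\chi)+(h-u)*\chi$, (10) and Young's inequality give
$$\sqrt n\|h-u_1\|_2\lesssim X/M+\sqrt n\|h-u\|_2,\qquad\sqrt n\|u_1\|_2\lesssim\sqrt{Mk},\tag{14}$$
with constants independent of $M$. With (13), this yields
$$X\lesssim\sqrt{Mk}+X/M+k^{1/4}X^{1/2}+X(\log n)^{-1/4}.$$
Choosing a large fixed $M$ gives $X\lesssim\sqrt k$, which proves (a).

*Step 5: proof of (b).* Let $\mathbf y'=\mathbf y$ and $j\le\delta k$, for a fixed $\delta<1$. For large $n$, the right side of (13) is $O(\delta^{1/2}k)$. This proves the first assertion.

Now take $M=\delta^{-1/(8m)}$, and let $\beta$ denote quantities that tend to zero when first $n\to\infty$ and then $\delta\to0$. By (14), $\sqrt n\|h-u_1\|_2\le\beta\sqrt k$. We also have $\|u_1\|_1\le2t/(\kappa\sqrt n)$ and
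$$J(u_1)^{1/2}\le J(f)^{1/2}+J(\tilde f)^{1/2}+O\{(Mk)^m\|h-u\|_2\}\le(1+\beta)(p_mk^{2m+1}/n)^{1/2}.$$

To pass from the circle to the line, choose a smooth periodic function $0\le\vartheta\le1$, depending only on $\delta$, that vanishes on an arc and has $\int\vartheta^2\ge1-\delta$. By averaging over rotations, we may rotate it so that $\|\vartheta u_1\|_2^2\ge(1-\delta)\|u_1\|_2^2$. By (7), $\|u_1^{(l)}\|_2\lesssim k^{l+1/2}/\sqrt n$ for $l<m$. Leibniz's rule then shows that $\vartheta u_1$ also satisfies the last displayed bound.

Cut the circle where $\vartheta$ vanishes and extend $\vartheta u_1$ by zero. The function $U(x)=\sqrt n\,k^{-1}(\vartheta u_1)(x/k)$ has $\|U\|_1\le2t/\kappa$ and $\|U^{(m)}\|_2^2\le(1+\beta)p_m$. By (1),
$$n\|\vartheta u_1\|_2^2/k=\|U\|_2^2\le(1+\beta)\Gamma(t).$$
Together with (10), this gives $\|\mathbf h\|\le\{\Gamma(t)^{1/2}+\beta\}\sqrt k$. ∎

*Proof of Theorem 1.* The argument combines the total variation modulus of Donoho and Liu (1988) and Chen *et al.* (2018) with a risk constraint at a second point, as in Brown and Low (1996).

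(i) Fix $C<C'<\Gamma(t)$. By (1) there is a smooth compactly supported $u$ with $\|u\|_1<2t/\kappa$, $\|u^{(m)}\|_2^2\le p_m$ and $\|u\|_2^2>C'$. Put
$$f_n(x)=kn^{-1/2}u\{k(x-1/2)\},\qquad0\le x\le1.$$
Then $\|f_n\|_\infty\to0$, and $f_n\in\mathcal F_k$ for large $n$. Riemann sums give $\sum_i|f_n(x_i)|\sim\sqrt n\|u\|_1$ and $\|\mathbf f_n\|^2\sim k\|u\|_2^2$.

The distance $\mathrm{TV}(P_x,P_0)$ equals $2\Phi(|x|/2)-1$ in the normal model and $|x|/2$ in the binary model, so (5) holds. Couple a sample $\mathbf y$ from the zero function with a sample $\mathbf z$ from $f_n$, maximally and independently in each coordinate. The number of disagreements is a sum of independent indicators with mean $\{\kappa\|u\|_1/2+o(1)\}\sqrt n$. Hence the event $\mathcal A$ that it is at most $q$ has probability tending to one. By Minkowski's inequality,
$$R_q(\hat{\mathbf f},0)^{1/2}\ge\{E\|\hat{\mathbf f}(\mathbf z)\|^21_{\mathcal A}\}^{1/2}\ge\|\mathbf f_n\|\Pr(\mathcal A)^{1/2}-R_0(\hat{\mathbf f},f_n)^{1/2}.$$
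Divide by $\sqrt k$, let $n\to\infty$, and then let $C'\uparrow\Gamma(t)$.

(ii) Stretch and rescale a smooth bump to obtain $u$ with $\|u^{(m)}\|_2^2\le p_m$ and $\|u\|_2^2>C$, supported in an interval of some length $D/2$. For large $n$, the corresponding $f_n$ is nonzero at no more than $Dn/k$ design points. The last display applies with $\mathbf z=\mathbf y+\mathbf f_n$ and $\Pr(\mathcal A)=1$. ∎

*Proof of Theorem 2.* We first show that the complement of an overwhelming event contributes $o(1)$ to the risks. Every smoother used below lies within $O(\sqrt n)$ of $\tilde{\mathbf f}$, so it suffices to bound $h$. In the binary model $|h|\le2$. In the normal model, the clean residuals $\varepsilon_i+h(x_i)$ cannot be all positive or all negative. This follows from (3) when $\tilde f$ is compatible, and from $q<n/2$ when it is the median. The oscillation of $h$ is at most $\|h'\|_2\le J(h)^{1/2}=n^{O(1)}$. Hence $\|h\|_\infty\le\max_i|\varepsilon_i|+n^{O(1)}$ for every admissible input, and Cauchy–Schwarz gives the claim. We may thus work on the events of Lemmas A1 and A2.

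(i) Choose $\tau>0$ with $\Gamma(t)^{1/2}+\tau\le C^{1/2}$, and take $A\ge B/\delta(\tau)$. For every admissible input, Lemma A3(a) gives $\|\hat{\mathbf f}-\mathbf f\|\le(\sqrt A+\sqrt B)\sqrt k$. This proves resistance.

Now let the input be clean. If $\mathbf f$ lies in the ball of Step 3, projection onto that ball does not increase the distance to $\mathbf f$, and Lemma A2 applies. Otherwise $A\hat k<\|\mathbf h\|^2\le Bk$, so $\hat k\le\delta(\tau)k$, and Lemma A3(b) gives $\|\mathbf h\|^2\le Ck$. The output is a convex combination of $\tilde{\mathbf f}$ and $\check{\mathbf f}$, and $C\ge1$, so its loss is at most $\{C+o(1)\}k$.

(ii) We prove the statement with $3\tau$ in place of $\tau$, for $0<\tau<1$. Since $f\in\mathcal F_{k_+}$, we may use Lemma A3 both for $k$ and for $k_+$. Put
$$\delta=\min\{\delta(\tau^2/\sqrt B),\ \tau^2\delta(\tau)/B\},\qquad r_0=\{\Gamma(t)^{1/2}-C^{1/2}+3\tau\}\sqrt{k_+},$$
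and $\mathbf u=\mathbf P_{\lceil k_+\log n\rceil}\hat{\mathbf o}/\kappa$. Replace Step 3 by the following rule.

- If $\hat k\le\delta k_+$ and $\|\mathbf u\|>2\tau\sqrt{k_+}$, return $\tilde{\mathbf f}+\min(1,r_0/\|\mathbf u\|)\mathbf u$.
- Otherwise, project $\check{\mathbf f}$ onto the ball with center $\tilde{\mathbf f}$ and radius $\max\{r_0,(B\hat k/\delta)^{1/2}\}$.

The output always lies within $r_0+(B\hat k/\delta)^{1/2}$ of $\tilde{\mathbf f}$, so Lemma A3(a) gives the bound on $R_q$.

It remains to check efficiency. On clean data, Lemma A3(b) for $k_+$ shows that
$$\hat k\le\delta k_+\quad\text{implies}\quad\|\mathbf h-\mathbf u\|\le\tau^2(k_+/B)^{1/2}.\tag{15}$$
In the second case of the rule, either $\hat k>\delta k_+$, so that $\|\mathbf h\|^2\le B\hat k/\delta$, or (15) gives $\|\mathbf h\|\le3\tau\sqrt{k_+}\le r_0$. Thus $\mathbf f$ lies in the ball and Lemma A2 applies.

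In the first case, (15) gives $\|\mathbf h\|\ge\tau\sqrt{k_+}$, so $k\ge\tau^2k_+/B$ by Lemma A3(a). It follows that $\|\mathbf h-\mathbf u\|\le\tau\sqrt k$ and $\hat k\le\delta(\tau)k$. Lemma A3(b) for $k$ then gives $\|\mathbf u\|\le\{\Gamma(t)^{1/2}+2\tau\}\sqrt k$. Since $k\le k_+$,
$$\|\hat{\mathbf f}-\mathbf f\|\le\|\mathbf h-\mathbf u\|+(\|\mathbf u\|-r_0)_+\le\tau\sqrt k+(\sqrt C-\tau)\sqrt k=\sqrt{Ck}.\qquad∎$$

## B Proof of Theorem 3

We use the pseudo data approximation of Cox (1983), Oh *et al.* (2007) and Wong *et al.* (2014), and prove the version needed here. All statements hold with probability tending to one, uniformly over the admissible $\lambda$. Constants may depend on $c$.

Let $S$ consist of the first $q$ indices with $\varepsilon_i<-c$. These are among the first $O(\sqrt n)$ indices. Reverse the signs of these responses. Then $|y_i'|=|\varepsilon_i|$ for all $i$, and the pseudo data are
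$$\mathbf z=\zeta\phi_c(\mathbf y')=\mathbf z_0+2c\zeta\mathbf 1_S,\qquad\mathbf z_0=\zeta\phi_c(\boldsymbol\varepsilon).$$
Write $\mathbf H=\mathbf H(\lambda)$ and $d=\operatorname{tr}\mathbf H$. Riemann sums give $\lambda\asymp n/d^{2m}$ and $\operatorname{tr}\mathbf H^2=\{1-1/(2m)+o(1)\}d$.

Let $\mathbf Z$ be $\mathbf H$ or $\mathbf H^2$. The discrete Fourier coefficients of $\mathbf 1_S$ have squared modulus at most $t^2$, and equal to $t^2+o(1)$ for $|\nu|\le\sqrt n/\log n$. Since $d\le n^b$, it follows that $\mathbf 1_S^{\mathrm T}\mathbf Z\mathbf 1_S=t^2\operatorname{tr}\mathbf Z+o(d)$. By (6), simultaneously for $0\le l<n/2$,
$$\|\boldsymbol\Pi_l\mathbf z_0\|^2=v(2l+1)+O(\sqrt{2l+1}\log^2n),\qquad\max_i|(\boldsymbol\Pi_l\mathbf z_0)_i|\lesssim\sqrt{(2l+1)/n}\,\log n.$$
The matrix $\mathbf Z$ is a convex combination of these projections. By Jensen's inequality, $\mathbf z_0^{\mathrm T}\mathbf Z\mathbf z_0-v\operatorname{tr}\mathbf Z$ and $\mathbf 1_S^{\mathrm T}\mathbf Z\mathbf z_0$ are both $O(\sqrt d\log^2n)$. Therefore
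$$\mathbf z^{\mathrm T}\mathbf Z\mathbf z=v'\operatorname{tr}\mathbf Z+o(d),\qquad v'=v+4c^2\zeta^2t^2.\tag{16}$$

For $g$ in the span of the basis, put $\|g\|_\lambda^2=\|\mathbf g\|^2+2\lambda J(g)$, and note that $\|\mathbf g\|^2=n\|g\|_2^2$. Suppose $\|g\|_\lambda^2=O(d)$. Then (7), with $d$ in place of $k$, gives $\|g'\|_2\lesssim d^{3/2}/\sqrt n$. Hence
$$\|g\|_\infty^2\le\|g\|_2^2+2\|g\|_2\|g'\|_2\lesssim d^2/n,$$
so $\|g\|_\infty\le\eta$. Writing $g_i=g(x_i)$, Taylor's formula gives
$$g_i^21\{|\varepsilon_i|\le c-\eta\}\le2\{\rho_c(y_i'-g_i)-\rho_c(y_i')+\phi_c(y_i')g_i\}\le g_i^21\{|\varepsilon_i|\le c+\eta\}.$$
Split the indices into $\lceil\sqrt n\rceil$ cells. By Hoeffding's inequality, each of the two indicators has average $1/\zeta+o(1)$ on every cell. By (8), $\mathbf g$ is within $o(\sqrt d)$ of its vector of cell averages. Consequently, uniformly in such $g$,
$$2\zeta\sum_i\{\rho_c(y_i'-g_i)-\rho_c(y_i')\}=-2\langle\mathbf z,\mathbf g\rangle+\|\mathbf g\|^2+o(d).\tag{17}$$

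Let $g_0$ be the trigonometric polynomial with values $\mathbf H\mathbf z$, so that $\|g_0\|_\lambda^2=\mathbf z^{\mathrm T}\mathbf H\mathbf z=O(d)$. By (17), on the ball $\|g-g_0\|_\lambda\le\sqrt d$, twice the penalized objective equals a constant plus $\|g-g_0\|_\lambda^2+o(d)$. By convexity, every minimizer satisfies $\|\hat f_\lambda-g_0\|_\lambda=o(\sqrt d)$. Substituting into (17) and using (16),
$$\mathrm{RAIC}(\lambda)-2\zeta\sum_i\rho_c(y_i')=\left\{2v-\frac{2m+1}{2m}v'+o(1)\right\}d.$$
Condition (4) says exactly that the limiting coefficient is negative. Hence the minimizer has $d=\{1-o(1)\}n^b$. By (16), its squared error is $v'\operatorname{tr}\mathbf H^2+o(d)\asymp n^b$. ∎
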